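# Generalized Boosting without an Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for boosting non-smooth convex objectives usually assume that the weak learner has an edge on every vector it is asked to fit. For simple hypothesis classes this edge vanishes as the sample grows. We remove the assumption and determine, up to logarithmic factors, the optimal error after $T$ weak learner calls for algorithms that observe the objective only at their own ensembles. The best rate previously available was $T^{-1/4}$. We show that no deterministic algorithm improves on it, even for classes of $O(T)$ hypotheses. We then show that adding Gaussian noise to the boosting residual achieves error $\tilde O(w/\sqrt T)$, where $w$ is the Gaussian width of the class. For classifiers of VC dimension $d$ this is $\tilde O(\sqrt{d/T})$ for every Lipschitz convex objective, independently of the sample size. The guarantee also holds online, against an adaptive adversary. Finally, we prove that $\min\{w/\sqrt T,\,T^{-1/4}\}$ is optimal up to logarithmic factors, even when the class is known.

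## 1. Introduction

Gradient boosting (Mason et al., 1999; Friedman, 2001) minimizes a convex functional by replacing each gradient with a nearby hypothesis supplied by a weak learner. Grubb and Bagnell (2011) showed that this procedure can fail on non-smooth objectives. They repaired it by accumulating the projection errors in a *residual* and fitting the weak learner to that residual. The same mechanism is now known as error feedback (Karimireddy et al., 2019), and it underlies later work on non-smooth boosting (Hu et al., 2017; Fouillen et al., 2018).

These analyses assume an *edge*: each vector to be fitted has cosine at least $\gamma$ with some hypothesis. For a class of VC dimension $d$ on $N$ examples, an edge valid for all vectors is $O(\sqrt{d/N})$. The resulting bounds therefore degrade polynomially with the amount of data.

For smooth objectives no edge is needed. One compares instead with the best ensemble of bounded total weight, and greedy methods converge at rate $1/T$ (Zhang, 2003; Shalev-Shwartz et al., 2010). For non-smooth objectives, the best corresponding rate that we know is $T^{-1/4}$, from online Frank–Wolfe (Hazan and Kale, 2012). Weibel et al. (2025) gave numerical evidence that methods of that type cannot do better. The classical lower bound is $T^{-1/2}$ (Lan, 2013; see also Garber, 2026).

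The rate $T^{-1/2}$ is attainable if the objective is fixed and can be queried at functions that are not ensembles of the hypotheses found so far (Thekumparampil et al., 2020; Asgari and Neely, 2022). That option is unavailable when subgradients come from running the current model, or when the objective changes in response to it. We study algorithms that observe the objective only at their own ensembles, as all three algorithms analyzed by Grubb and Bagnell do.

Our main result is that the optimal rate depends on the Gaussian width $w$ of the class and on whether the booster is randomized. For $w\ge\sqrt{10\ln 2T}$, the optimal rates are

$$
\text{deterministic: }\ \Theta\big(T^{-1/4}\big),\qquad\qquad
\text{randomized: }\ \tilde\Theta\Big(\min\Big\{\frac{w}{\sqrt T},\,T^{-1/4}\Big\}\Big).
$$

Here $\tilde\Theta$ hides factors logarithmic in $T$. For classes of fixed VC dimension, such as stumps or bounded-depth classification trees, our algorithm reduces the guaranteed number of calls for error $\epsilon$ from $O(\epsilon^{-4})$ to $\tilde O(\epsilon^{-2})$.

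The algorithm combines several known ideas. The residual is that of Grubb and Bagnell. Perturbing a cumulative gradient is the idea of Follow the Perturbed Leader (Kalai and Vempala, 2005), whose Gaussian potential was studied by Abernethy et al. (2014). Hazan and Minasyan (2020) used sampled perturbed leaders to obtain average regret of order $T^{-1/3}$ for *smooth* losses. Sharing noise between two queries is the idea of multilevel Monte Carlo (Giles, 2008).

The new step is a feedback argument. The weak learner's perturbed responses change only to the extent that the increments of the residual correlate with them. Those increments are orthogonal to all responses sampled so far. The responses therefore change slowly, and few new samples are needed to follow them.

Section 2 fixes notation. Section 3 defines the model and reduces boosting to control of the residual. Section 4 gives the algorithms and the bounds. The remaining proofs are in the appendices.

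## 2. $L^2$ Function Space

Let $\mathcal F=L^2(\mathcal X,\mathcal V,\hat P)$ be the space of functions from a sample $x_1,\dots,x_N$ to a finite-dimensional Euclidean space $\mathcal V$, with inner product

$$\langle f,g\rangle=\frac1N\sum_{i=1}^N\langle f(x_i),g(x_i)\rangle_{\mathcal V}.$$

We use only that $\mathcal F$ is a finite-dimensional Euclidean space. None of our upper bounds depends on its dimension.

The hypothesis class $\mathcal H\subset\mathcal F$ is compact and closed under negation, and its members have norm one. Classifiers with outputs in $\{-1,+1\}$ have norm one automatically. Given a query $q\in\mathcal F$, the weak learner returns the nearest direction

$$h(q)\in\arg\max_{h\in\mathcal H}\langle q,h\rangle,\qquad\text{and we write}\qquad F(q)=\max_{h\in\mathcal H}\langle q,h\rangle .$$

This is the projection used by Grubb and Bagnell. For classifiers it is a weighted classification problem. The function $F$ is convex and 1-Lipschitz, and $h(q)$ is a subgradient of $F$ at $q$. In particular $h(q)=\nabla F(q)$ almost everywhere.

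The total weight of $u\in\mathcal F$ is

$$\|u\|_{\mathcal H}=\inf\Big\{\sum_j|a_j| \;:\; u=\sum_j a_jh_j,\ h_j\in\mathcal H\Big\}.$$

When it is finite, $\|u\|\le\|u\|_{\mathcal H}$ and $\langle q,u\rangle\le\|u\|_{\mathcal H}F(q)$.

Throughout, $\xi$ is a standard Gaussian vector in $\mathcal F$, so that $\langle\xi,f\rangle\sim\mathcal N(0,\|f\|^2)$. The *Gaussian width* of the class is

$$w(\mathcal H)=\mathbb E\,F(\xi).$$

It is at most $\sqrt{2\ln|\mathcal H|}$ for a finite class. By Dudley's entropy bound it is $O(\sqrt d)$ for binary classifiers of VC dimension $d$, on every sample (Vershynin, 2018, Chapter 8).

## 3. Restricted Gradient Descent

Let $\mathcal R:\mathcal F\to\mathbb R$ be convex and $G$-Lipschitz. It need not be a sum of pointwise losses. An *ensemble* is any linear combination of the hypotheses returned so far.

**Definition 1.** A *booster* with budget $T$ makes at most $T$ weak learner calls, with arbitrary queries. It may request the value and a subgradient of $\mathcal R$ at any finite number of ensembles. It outputs an ensemble $\hat f$, and its error is

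$$\mathbb E\,\mathcal R[\hat f]-\min_{\|u\|_{\mathcal H}\le B}\mathcal R[u].$$

Let $E_{\rm rand}(T,w)$ be the infimum over boosters of the worst-case error. The worst case is over all spaces, all classes of width at most $w$, all such objectives, and all valid oracles. The booster is told $\mathcal F,G,B,T,w$. Define $E_{\rm det}(T,w)$ likewise for deterministic boosters.

Our upper bounds hold in a harder *online* game on the same space. In round $t=1,\dots,n$ the booster plays an ensemble $f_t$. An adversary, who sees $f_t$ and all past random choices, then picks a convex $G$-Lipschitz objective $\mathcal R_t$.

If every $\mathcal R_t$ equals $\mathcal R$, the error of the average of the $f_t$ is at most the average regret. The same is true if $\mathcal R_t$ is the tangent plane of $\mathcal R$ at $f_t$. Our lower bounds for boosters therefore hold in the online game too, even when each $\mathcal R_t$ is revealed in full.

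Both of our algorithms follow one template.

> **Algorithm 1: Residual Projection Template**
>
> **Given:** number of rounds $n$, step sizes $\alpha,\eta$.
>
> Let $f_1=0$ and $\Delta_0=0$. Make any initial weak learner calls.
>
> **For** $t=1,\dots,n$:
> 1. Let $P_t$ be the orthogonal projection onto the span of the hypotheses returned so far.
> 2. Obtain a subgradient $\nabla_t$ of $\mathcal R_t$ at $f_t$.
> 3. Set $f_{t+1}=f_t-\alpha P_t\nabla_t$.
> 4. Set $g_t=-(I-P_t)\nabla_t/G$ and $\Delta_t=\Delta_{t-1}+\eta g_t$.
> 5. If $t<n$, make further weak learner calls.

Each $f_t$ is an ensemble. Each $g_t$ has norm at most one and is orthogonal to every hypothesis returned before round $t$.

**Theorem 1.** *Let $M=F(g_1+\dots+g_n)$. For every $u$ in the span of $\mathcal H$, Algorithm 1 satisfies*

$$\sum_{t=1}^n\big(\mathcal R_t[f_t]-\mathcal R_t[u]\big)\le\frac{\|u\|^2}{2\alpha}+\frac{\alpha G^2n}{2}+G\,\|u\|_{\mathcal H}\,M .$$

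The proof is in Appendix A. From now on we take $\alpha=B/(G\sqrt n)$, so the regret against every $u$ with $\|u\|_{\mathcal H}\le B$ is at most

$$GB(\sqrt n+M).\tag{1}$$

It remains to choose the calls so that $M$ is small.

### 3.1. Relationship to Previous Boosting Work

Suppose $\mathcal H$ has edge $\gamma$ on all vectors, that is, $F(q)\ge\gamma\|q\|$ for all $q$. Taking $q=\xi$ gives

$$w(\mathcal H)\ge\gamma\,\mathbb E\|\xi\|\ge\gamma\sqrt{N-1}.$$

A constant edge thus requires a class whose complexity grows with the sample.

Without an edge, the original residual algorithm can fail. Let $\mathcal H=\{\pm e_1,\dots,\pm e_T\}$ for orthonormal $e_j$, and let

$$\mathcal R[f]=T^{-1/2}\sum_j|\langle f,e_j\rangle|.$$

Start at the minimizer $f=0$, use the right derivative at each kink, and use the step size $1/\sqrt t$ that Grubb and Bagnell prescribe for general convex objectives.

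At step $t$ each untouched coordinate has residual $t/\sqrt T$, larger in magnitude than that of any touched coordinate. The algorithm therefore moves a fresh coordinate by $\sqrt{t/T}$. After $T$ steps the objective is $T^{-1}\sum_{t\le T}\sqrt t$, which has order $\sqrt T$.

## 4. Convergence Analysis

### 4.1. Deterministic Boosting

We first recover the known rate within the template, since the argument motivates the new algorithm.

**Theorem 2.** *In step 5 of Algorithm 1, run $n$ Frank–Wolfe iterations, starting from $0$, for the projection of $\Delta_t$ onto $\operatorname{conv}\mathcal H$. With $\eta=1/\sqrt n$, this uses at most $n^2$ calls and gives $M\le5\sqrt n$. Hence $E_{\rm det}(T,w)=O(GB\,T^{-1/4})$.*

The proof (Appendix A) replaces $F$ by a smooth potential and keeps the gradient of that potential close to the current span. This costs $n$ calls per round. For a deterministic booster the resulting rate is unavoidable, even when the class is very small.

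**Theorem 3.** *For every deterministic booster with budget $T\ge1$, there are a class with $|\mathcal H|\le18T$ and a convex $G$-Lipschitz objective, in dimension $11T$, on which the error is at least*

$$\frac{GB}{12\,T^{1/4}}.$$

In the construction (Appendix C), the objective reveals about $\sqrt T$ useful directions one at a time. Every hypothesis carries a small amount of signal and a large private error. About $\sqrt T$ hypotheses must be averaged before the next direction becomes visible.

### 4.2. Randomized Boosting

Algorithm 2 fits the weak learner to noisy copies of the residual. For an integer $t\ge1$, let $b(t)$ be the largest power of two dividing $t$.

> **Algorithm 2: Perturbed Residual Projection**
>
> Run Algorithm 1 with $n=2^L$, $L\ge2$, and $\eta=1/(2L\sqrt n)$, making the following calls.
>
> **Initially:** draw $n$ independent standard Gaussians, and call the weak learner on each.
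>
> **In step 5 of round $t$:** draw $b(t)$ fresh standard Gaussians. For each such $\xi$, call the weak learner on both $\Delta_t+\xi$ and $\Delta_{t-b(t)}+\xi$.

For each $l<L$, exactly $n/2^{l+1}$ indices $t<n$ have $b(t)=2^l$. Hence

$$\sum_{t=1}^{n-1}b(t)=\frac{nL}{2},\tag{2}$$

and the algorithm makes $n(L+1)$ calls in total. It does not need to know the width.

**Theorem 4.** *Against every adversary, Algorithm 2 satisfies*

$$\mathbb E\,M\le7L\big(w(\mathcal H)+\sqrt{\ln n}\big)\sqrt n .$$

*Consequently*

$$\mathbb E\max_{\|u\|_{\mathcal H}\le B}\ \frac1n\sum_{t=1}^n\big(\mathcal R_t[f_t]-\mathcal R_t[u]\big)\le\frac{8\,GB\,\big(w(\mathcal H)+\sqrt{\ln n}\big)\log_2 n}{\sqrt n}.$$

*For a budget $T\ge12$, the largest admissible $n$ gives*

$$E_{\rm rand}(T,w)=O\Big(GB\,\frac{(w+\sqrt{\log T})\log^{3/2}T}{\sqrt T}\Big).$$

The proof (Appendix B) uses the potential $\mathbb E_\xi F(\Delta+\xi)$. Its growth is controlled by the total absolute correlation $S$ between the increments $g_t$ and the perturbed responses $h(\Delta_{t-1}+\xi)$. Two inequalities are involved.

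First, the increments are orthogonal to the sampled responses, so $S$ is small whenever the responses move little. Second, the responses move little whenever $S$ is small. The second fact comes from the following lemma.

**Lemma 1.** *For all $p,q\in\mathcal F$,*

$$\mathbb E\,\|h(q+\xi)-h(p+\xi)\|^2\le2\,\mathbb E\big[\,|F(q+\xi)-F(p+\xi)|\;F(\xi)\big].$$

This is a reverse Poincaré inequality, of a kind familiar for differences of convex functions. What matters here is that the right side is essentially an $L^1$ norm, with the width in place of the dimension.

Ignoring logarithms, the two inequalities combine to give $S\lesssim\sqrt n+\sqrt{n\,w\,\eta\,S}$, and hence $S\lesssim w\sqrt n$.

### 4.3. Optimality

The dependence on the width cannot be improved beyond logarithmic factors.

**Theorem 5.** *Let $T\ge1$ and $w\ge\sqrt{10\ln2T}$. There is a class of width at most $w$ such that every randomized booster with budget $T$ has error at least*

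$$\frac{GB}{108}\,\min\Big\{\frac{w}{\sqrt{T\ln2T}},\ \frac1{T^{1/4}}\Big\}$$

*on some convex $G$-Lipschitz objective. This holds even if the booster knows the class and may select any hypothesis at each call.*

The proof is in Appendix C. Theorems 2–5 together give the characterization announced in the introduction.

**Corollary 1.** *For $w\ge\sqrt{10\ln2T}$,*

$$E_{\rm det}(T,w)=\Theta\big(GB\,T^{-1/4}\big),\qquad E_{\rm rand}(T,w)=\tilde\Theta\big(GB\min\{wT^{-1/2},\,T^{-1/4}\}\big).$$

For the deterministic lower bound, note that the class in Theorem 3 has width at most $\sqrt{2\ln18T}\le w$.

These results concern optimization on a fixed sample and count weak learner calls. Algorithm 2 uses exact maximization over $\mathcal H$, and it adjusts the coefficients of earlier hypotheses. We leave open the exact logarithmic factors and the extension to approximate weak learners.

## Appendix A. Deterministic Convergence Results

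**Proof of Theorem 1.** Since $f_t$ lies in the range of $P_t$, convexity gives

$$\mathcal R_t[f_t]-\mathcal R_t[u]\le\langle\nabla_t,f_t-u\rangle=\langle P_t\nabla_t,f_t-u\rangle+G\langle g_t,u\rangle .$$

By the update rule,

$$\langle P_t\nabla_t,f_t-u\rangle\le\frac{\|f_t-u\|^2-\|f_{t+1}-u\|^2}{2\alpha}+\frac{\alpha G^2}{2}.$$

Sum over $t$ and use $\langle\sum_tg_t,u\rangle\le\|u\|_{\mathcal H}M$. ∎

**Proof of Theorem 2.** Let

$$\Phi(\Delta)=\max_{z\in\operatorname{conv}\mathcal H}\Big(\langle\Delta,z\rangle-\tfrac12\|z\|^2\Big).$$

Then $\Phi(0)=0$ and $F\le\Phi+\frac12$. The gradient of $\Phi$ is the projection $z(\Delta)$ of $\Delta$ onto $\operatorname{conv}\mathcal H$, which is 1-Lipschitz.

On a set of diameter 2, $n$ Frank–Wolfe iterations minimize a 1-smooth convex function to within $8/(n+2)$ (Jaggi, 2013, Theorem 1). Since $\frac12\|z-\Delta\|^2$ is 1-strongly convex, they produce an ensemble within $4/\sqrt n$ of $z(\Delta)$.

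The increment $g_t$ is orthogonal to the ensemble computed in round $t-1$, and $z(\Delta_0)=0$. So $\langle g_t,z(\Delta_{t-1})\rangle\le4/\sqrt n$ for every $t$, and

$$\Phi(\Delta_t)\le\Phi(\Delta_{t-1})+\frac{4\eta}{\sqrt n}+\frac{\eta^2}2 .$$

Summing gives $\eta M=F(\Delta_n)\le\frac12+4+\frac12$, that is, $M\le5\sqrt n$. Apply (1) with $n=\lfloor\sqrt T\rfloor$. ∎

## Appendix B. Randomized Convergence Results

**Proof of Lemma 1.** Let $U$ be convex and Lipschitz, and let $\psi\ge0$ be Lipschitz. We first show that

$$\mathbb E\langle\nabla U(\xi),\nabla\psi(\xi)\rangle\le\mathbb E\big[\psi(\xi)\,\langle\xi,\nabla U(\xi)\rangle\big].\tag{3}$$

If $U$ is smooth with bounded second derivatives, Gaussian integration by parts shows that the right side exceeds the left by $\mathbb E[\psi\operatorname{tr}\nabla^2U]\ge0$. For general $U$, apply this to its mollifications. They are convex, and their gradients are uniformly bounded and converge almost everywhere to $\nabla U$. Dominated convergence gives (3).

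Now put

$$\varphi(\xi)=F(q+\xi)-F(p+\xi),\qquad h_q=h(q+\xi),\qquad h_p=h(p+\xi).$$

Almost everywhere $\nabla\varphi=h_q-h_p$. Both responses are unit vectors, so

$$\|\nabla\varphi\|^2=2\langle h_q,\nabla\varphi\rangle=-2\langle h_p,\nabla\varphi\rangle .$$

Write $\varphi=\varphi_+-\varphi_-$ for the positive and negative parts. Almost everywhere, $\nabla\varphi_+=\mathbf 1_{\varphi>0}\nabla\varphi$ and $\nabla\varphi_-=-\mathbf 1_{\varphi<0}\nabla\varphi$. Also $\nabla\varphi=0$ almost everywhere on $\{\varphi=0\}$. Therefore

$$\|\nabla\varphi\|^2=2\langle h_q,\nabla\varphi_+\rangle+2\langle h_p,\nabla\varphi_-\rangle .$$

Apply (3) to the pairs $(U,\psi)=(F(q+\cdot),\varphi_+)$ and $(F(p+\cdot),\varphi_-)$. This gives

$$\mathbb E\|\nabla\varphi\|^2\le2\,\mathbb E\big[\varphi_+\langle\xi,h_q\rangle+\varphi_-\langle\xi,h_p\rangle\big]\le2\,\mathbb E\big[|\varphi|\,F(\xi)\big].\qquad∎$$

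We also need a standard sampling estimate.

**Lemma 2.** *Let $Z^1,\dots,Z^m$ be independent copies of a bounded random vector $Z$, and let*

$$\rho=\sup\big\{\mathbb E_Z|\langle g,Z\rangle|\;:\;\|g\|\le1,\ g\perp Z^1,\dots,Z^m\big\}.$$

*Then $\mathbb E\rho\le2\sqrt{\mathbb E\|Z\|^2/m}$.*

*Proof.* We have

$$\rho\le\sup_{\|g\|\le1}\Big(\mathbb E_Z|\langle g,Z\rangle|-\frac1m\sum_j|\langle g,Z^j\rangle|\Big).$$

Let $\varepsilon_j$ be independent uniform signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give

$$\mathbb E\rho\le\frac2m\,\mathbb E\sup_{\|g\|\le1}\sum_j\varepsilon_j|\langle g,Z^j\rangle|\le\frac2m\,\mathbb E\Big\|\sum_j\varepsilon_jZ^j\Big\|\le2\sqrt{\frac{\mathbb E\|Z\|^2}m}.\qquad∎$$

**Proof of Theorem 4.** Write $w=w(\mathcal H)$ and $W=w+\sqrt{\ln n}\ge1$. Below, $\xi$ is a Gaussian independent of the whole run, and $\mathbb E_\xi$ averages over it alone. Define

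$$x_t=\mathbb E_\xi\big|\langle g_t,h(\Delta_{t-1}+\xi)\rangle\big|,\qquad y_t=\frac1\eta\,\mathbb E_\xi\big|F(\Delta_t+\xi)-F(\Delta_{t-1}+\xi)\big|,$$

and let $S=\mathbb E\sum_{t=1}^ny_t$. Since $y_t\le1$, $S$ is finite.

*Step 1: reduction to correlations.* By Jensen's inequality and telescoping,

$$\eta M=F(\Delta_n)\le\mathbb E_\xi F(\Delta_n+\xi)\le w+\eta\sum_ty_t .$$

Thus

$$\mathbb E\,M\le w/\eta+S.\tag{4}$$

Integrating along the segment from $\Delta_{t-1}$ to $\Delta_t$,

$$y_t\le\int_0^1\mathbb E_\xi\big|\langle g_t,h(\Delta_{t-1}+r\eta g_t+\xi)\rangle\big|\,dr .$$

The quantity inside the expectation lies in $[0,1]$. Shifting a standard Gaussian by a vector of length at most $\eta$ changes its law by at most $\eta$ in total variation. Hence

$$y_t\le x_t+\eta.\tag{5}$$

*Step 2: small movement implies small correlation.* Let $Z_0=h(\xi)$. For $1\le s<n$, let

$$Z_s=h(\Delta_s+\xi)-h(\Delta_{s-b(s)}+\xi),\qquad\sigma_s^2=\mathbb E_\xi\|Z_s\|^2 .$$

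The initial calls place $n$ independent copies of $Z_0$ in the span. Conditionally on the history before step 5 of round $s$, that step places $b(s)$ independent copies of $Z_s$ in the span. Let $\rho_s$ be the quantity of Lemma 2 for these copies. The lemma and Jensen's inequality give

$$\mathbb E\rho_0\le\frac2{\sqrt n},\qquad\mathbb E\rho_s\le2\sqrt{\frac{\mathbb E\sigma_s^2}{b(s)}} .$$

For $t>s$, the increment $g_t$ is orthogonal to these copies. So $\mathbb E_\xi|\langle g_t,Z_s\rangle|\le\rho_s$, however the adversary chose $g_t$.

Starting from $t-1$, apply $s\mapsto s-b(s)$ until reaching zero, and let $C_t$ be the set of positive indices visited. The differences telescope:

$$h(\Delta_{t-1}+\xi)=Z_0+\sum_{s\in C_t}Z_s .$$

Hence $x_t\le\rho_0+\sum_{s\in C_t}\rho_s$.

The map $s\mapsto s-b(s)$ deletes the lowest nonzero binary digit. So $s\in C_t$ exactly when $s\le t-1<s+b(s)$, which holds for $b(s)$ values of $t$. By Cauchy–Schwarz and (2),

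$$\mathbb E\sum_tx_t\le2\sqrt n+2\sum_{s=1}^{n-1}\sqrt{b(s)\,\mathbb E\sigma_s^2}\le2\sqrt n+2\sqrt{\frac{nL}2\sum_{s=1}^{n-1}\mathbb E\sigma_s^2}.\tag{6}$$

*Step 3: small correlation implies small movement.* Since $F$ is 1-Lipschitz, Gaussian concentration gives $\Pr(F(\xi)\ge w+r)\le e^{-r^2/2}$. As $\ln n\ge1$,

$$\mathbb E(F(\xi)-W)_+\le\int_{\sqrt{\ln n}}^\infty e^{-r^2/2}\,dr\le\frac1{\sqrt n}.$$

Let $\varphi_s=F(\Delta_s+\xi)-F(\Delta_{s-b(s)}+\xi)$ and $I_s=\{s-b(s)+1,\dots,s\}$. Then

$$|\varphi_s|\le\eta\,b(s),\qquad\mathbb E_\xi|\varphi_s|\le\eta\sum_{t\in I_s}y_t .$$

Apply Lemma 1 and use $F\le W+(F-W)_+$ to get

$$\sigma_s^2\le2W\eta\sum_{t\in I_s}y_t+\frac{2\eta\,b(s)}{\sqrt n}.$$

Intervals $I_s$ of equal length are disjoint, so each $t$ lies in at most $L$ of them. With (2), this gives

$$\sum_{s=1}^{n-1}\mathbb E\sigma_s^2\le2W\eta LS+\eta L\sqrt n.\tag{7}$$

*Step 4: solving for $S$.* Combine (5), (6) and (7), using $W\ge1$:

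$$S\le\eta n+2\sqrt n+2\sqrt{L^2W\eta n\,\big(S+\tfrac12\sqrt n\big)} .$$

By $2\sqrt{ac}\le2a+c/2$, the last term is at most $2L^2W\eta n+S/2+\sqrt n/4$. Since $L^2W\ge4$,

$$S\le\tfrac92\sqrt n+2\eta n+4L^2W\eta n\le\tfrac92\big(\sqrt n+L^2W\eta n\big).$$

Substitute this into (4) with $\eta=1/(2L\sqrt n)$. Since $LW\ge2$,

$$\mathbb E\,M\le2LW\sqrt n+\tfrac92\sqrt n+\tfrac94LW\sqrt n\le7LW\sqrt n .$$

The regret bound follows from (1).

Finally, take the largest $L$ with $2^L(L+1)\le T$. Then $n>T/(2L+4)$ and $L\le\log_2T$, which gives the bound on $E_{\rm rand}$. ∎

## Appendix C. Lower Bounds

Both lower bounds use one objective. It modifies the maximum of shifted linear functions used by Nemirovski and Yudin (1983).

Fix positive integers $k\le m$ with $km\ge T$, and put

$$\beta=\frac1{\sqrt{2m}},\qquad c=\frac{B}{4\sqrt m},\qquad\delta=\frac c{2k}.$$

Let $v_1,\dots,v_k$ be orthonormal vectors in a subspace that we call the signal space. The class will be $\mathcal H=\mathcal H_0\cup-\mathcal H_0$, where each $h\in\mathcal H_0$ has the form

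$$h=p_h+\sqrt{1-\|p_h\|^2}\;e_h .$$

We require three properties.

1. The $e_h$ are orthonormal and orthogonal to the signal space.
2. Each $p_h$ lies in the signal space, with $\|p_h\|^2\le\frac12$ and $\langle p_h,v_i\rangle\in\{0,\beta\}$ for all $i$.
3. At least $8m$ members have $p_h=\beta(v_1+\dots+v_k)$. We call them *full*.

Say that $h$ *touches* $i$ if $\langle h,v_i\rangle=\beta$. Let $Q_i$ be the orthogonal projection onto the span of $\{e_h:h\text{ touches }i\}$. Define

$$\ell_i(f)=\frac{\|Q_if\|-\langle v_i,f\rangle}{\sqrt2},\qquad\mathcal R[f]=G\max\Big\{-c,\ \max_{1\le i\le k}\big(\ell_i(f)-i\delta\big)\Big\}.$$

The vector $v_i$ is orthogonal to the range of $Q_i$. So each $\ell_i$ is convex and 1-Lipschitz, and $\mathcal R$ is convex and $G$-Lipschitz.

When $\mathcal R[f]>-Gc$, the oracle takes the smallest maximizing index $j$ and returns the subgradient

$$\frac G{\sqrt2}\Big(\frac{Q_jf}{\|Q_jf\|}-v_j\Big),$$

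reading $0/0$ as $0$. Otherwise it returns $0$.

**Lemma 3.** *The objective $\mathcal R$ has a global minimizer $u$ with $\|u\|_{\mathcal H}\le B$.*

*Moreover, let $A\subset\mathcal H_0$ and $1\le i\le k$. Suppose that at most $m$ members of $A$ touch $i$, and that none touches any $j>i$. Then every $f\in\operatorname{span}A$ satisfies*

$$\mathcal R[f]-\mathcal R[u]\ge\frac{GB}{8\sqrt m},$$

*and the maximum defining $\mathcal R[f]$ is attained only at indices $j\le i$.*

*Proof.* Let $u$ be $B$ times the average of $8m$ full hypotheses. For every $j$,

$$\langle v_j,u\rangle=B\beta,\qquad\|Q_ju\|\le\frac B{\sqrt{8m}}=\frac{B\beta}2 .$$

Hence $\ell_j(u)\le-c$, and $\mathcal R[u]=-Gc$ is the global minimum.

Now let $f=\sum_{h\in A}a_hh$, and let $a$ be the vector of coefficients of the members touching $i$. Then

$$\langle v_i,f\rangle\le\beta\sqrt m\,\|a\|_2=\frac{\|a\|_2}{\sqrt2}\le\|Q_if\| .$$

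Thus $\ell_i(f)-i\delta\ge-i\delta\ge-c/2$, which gives the gap $Gc/2=GB/(8\sqrt m)$.

For $j>i$ we have $Q_jf=0$ and $\langle v_j,f\rangle=0$. So $\ell_j(f)-j\delta=-j\delta<-i\delta$. ∎

Under the conditions of Lemma 3, the oracle's answer at $f$ is determined by $f$, by $v_1,\dots,v_i$, and by the vectors $p_h,e_h$ with $h\in A$.

In both proofs below, the *phase* of call $t$ is $i(t)=\lceil t/m\rceil\le k$, and we set $i(0)=1$. We may assume that the booster makes exactly $T$ calls.

**Proof of Theorem 3.** Take $k=m=\lceil\sqrt T\rceil$. We build the instance while running the booster. A *fresh* vector is a unit vector orthogonal to all weak learner queries made so far and to all previously chosen fresh vectors.

Choose $v_1$ fresh at the start. When the query $q_t$ arrives, choose $v_{i(t)}$ fresh if it is not yet defined. Then choose $e_t$ fresh and set

$$h_t=\beta(v_1+\dots+v_{i(t)})+\sqrt{1-i(t)\beta^2}\;e_t .$$

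Answer with the first maximizer of $\langle q_t,\cdot\rangle$ in the list $h_1,-h_1,\dots,h_t,-h_t$.

After $t$ calls, every ensemble lies in the span of $A=\{h_1,\dots,h_t\}$. This set satisfies the conditions of Lemma 3 with $i=i(t)$. Requests for values and subgradients can therefore be answered from the vectors already chosen, and the answers remain correct however the construction is completed.

After the last call, choose any remaining $v_i$ fresh. Append $8m$ full hypotheses with fresh vectors $e_h$, together with their negatives.

Every member of $\mathcal H_0$ created after $h_t$ differs from $h_t$ by a combination of vectors orthogonal to $q_t$. It therefore has the same inner product with $q_t$ as $h_t$ does. So each answer was the first maximizer in the complete list, and the run is consistent with one fixed, exact weak learner.

The construction needs dimension at most $2T+k+8m\le11T$, and $|\mathcal H|=2(T+8m)\le18T$. By Lemma 3 and $m\le2\sqrt T$, the error is at least

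$$\frac{GB}{8\sqrt m}\ge\frac{GB}{12\,T^{1/4}}.\qquad∎$$

**Proof of Theorem 5.** Take

$$k=\Big\lfloor\min\Big\{\frac{w^2}{10\ln2T},\ \sqrt T\Big\}\Big\rfloor\ge1,\qquad m=\lceil T/k\rceil .$$

Then $k\le m\le\min\{T,2T/k\}$.

Give the signal space an orthonormal basis indexed by the non-root nodes of the complete $2T$-ary tree of depth $k$. For each leaf, create $8m$ hypotheses whose signal $p_h$ is $\beta$ times the sum of the basis vectors along the path to that leaf. Then

$$|\mathcal H|=16m(2T)^k\le(2T)^{5k},\qquad w(\mathcal H)\le\sqrt{10k\ln2T}\le w .$$

Reveal this class to the booster, and let it select any member of $\mathcal H_0$ at each call. This lets it simulate a weak learner with a fixed tie-breaking rule. Let $v_1,\dots,v_k$ be the basis vectors along a uniformly random root-to-leaf path, and define $\mathcal R$ as above.

Consider an auxiliary run. Requests made when exactly $t$ calls have occurred are answered using the function

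$$G\max_{j\le i(t)}\big(\ell_j(f)-j\delta\big),$$

with the subgradient of the smallest maximizing index. This function depends only on $v_1,\dots,v_{i(t)}$.

In this run, the hypothesis selected at call $t$ is determined by $v_1,\dots,v_{i(t)}$ and the booster's random seed. If $i(t)<k$, then given these, $v_{i(t)+1}$ is uniform among $2T$ children. The selected hypothesis therefore touches $i(t)+1$ with probability at most $1/(2T)$. By a union bound, with probability at least $\frac12$ this happens at no call.

A hypothesis that touches $j$ also touches every smaller index. So on this event, after any $t$ calls, only hypotheses from phase $i(t)$ can touch $i(t)$, and none touches a larger index. Lemma 3 then applies throughout. It shows that the auxiliary answers equal the true ones, so the two runs coincide. It also shows that the output has gap at least

$$\frac{GB}{8\sqrt m}\ge\frac{GB}{12}\sqrt{\frac kT}.$$

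Off this event the gap is nonnegative, since $u$ is a global minimizer. Averaging over the path, some fixed path gives expected error at least $(GB/24)\sqrt{k/T}$.

Finally, $k$ is at least half the minimum in its definition, and $24\sqrt{20}<108$. This gives the stated bound. ∎
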